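\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Var}{\mathrm{Var}}

\title{\bf A Short Proof of the Square-Root Perturbation Bound for Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How inaccurate can the steps of a Gibbs sampler be before its stationary distribution is spoiled? For graphical models with $\Gamma$ blocks and decaying correlations, the main theorem of Lin, Liu and Smith allows errors of size $\Gamma^{-1/2}/f(\log\Gamma)$, where $f$ measures local sensitivity. Their argument rests on the Hellinger subadditivity theorem of Daskalakis and Pan. We give a short, self-contained proof in which that role is played by the inequality $(1-a)(1-b)\geq 0$ for $a,b\in[0,1]$. The statement needs a correction, because as printed it is false. We prove a non-asymptotic bound for every $f$. For polynomial $f$ it gives the original theorem with one $O(\cdot)$ replaced by $o(\cdot)$, and we show by example that this change is necessary.
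\end{abstract}

\section{Introduction}

Suppose that an ideal Markov chain $Q$ with stationary measure $\mu$ is replaced by a cheaper chain $K$ with stationary measure $\nu$, at the price of an error $\epsilon$ in each step. General bounds \cite{Mit,RS} keep $\nu$ near $\mu$ when $\epsilon$ is small compared with the inverse mixing time. Lin, Liu and Smith \cite{LLS} observed that graphical models tolerate roughly the square root of this error. They consider measures $\mu,\nu$ that factorize in the same way into $\Gamma$ blocks. Correlations under $\mu$ decay like $e^{-mr}$, and the one-step error is amplified at most of order $f(r)$ times inside a ball of radius $r$. Their Theorem 4.1, which we call \emph{the original statement}, asserts that the Hellinger distance $d_H(\mu,\nu)$ tends to zero if
\begin{equation}\label{EqOriginal}
\epsilon=O\left(\frac{1}{\sqrt{\Gamma}\,f(\log\Gamma)}\right).
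\end{equation}

Under the same structural assumptions, we give a short proof that
\begin{equation}\label{EqIntro}
d_H(\mu,\nu)\lesssim\sqrt{\Gamma}\,\bigl(e^{-mr}+f(r)\,\epsilon\bigr)\qquad\text{for all }r>0.
\end{equation}
We reveal the blocks one at a time and follow the affinity $\sum\sqrt{\mu\nu}$ of the part revealed so far. Given the parents of the next block, that block is independent of the rest of the past under both measures. The one-line argument for product measures therefore applies at every step.

We do not prove the original statement word for word, because \textbf{it is false as printed}. Independent spins refute it for a bounded $f$ (Example \ref{ExProduct}), and a parity model refutes it for every increasing polynomial $f\geq1$ (Example \ref{ExParity}). Inequality \eqref{EqIntro} gives the original conclusion whenever the choice of radius in \cite{LLS} can be carried out. For polynomial $f$, it gives that conclusion as soon as the $O$ in \eqref{EqOriginal} is replaced by $o$, which is best possible.

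\subsection{Relationship to Previous Work}

The setting, the assumptions and the plan of passing from local to global estimates are those of \cite{LLS}, whose arXiv version we cite throughout. So is the triangle inequality that opens our main proof. For the passage from local to global, \cite{LLS} invokes Theorem 2.1 of Daskalakis and Pan \cite{DP}. That theorem is also proved one block at a time. Its inductive step, repeated in \cite{DDF}, adds and subtracts an arithmetic mean of the two measures, completes a square, and estimates the two resulting sums separately by the Cauchy--Schwarz and arithmetic--geometric mean inequalities.

\textbf{The simplification} is to replace that computation by the identity in Lemma \ref{LemFour}. It needs no auxiliary measure and no splitting, and it gives a stronger inequality. Its one ingredient is the multiplicativity of the affinity over products, familiar from Kakutani's work \cite{Kak}. We know of no earlier statement of the identity, although it is elementary enough to have been noticed before.

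Lin, Smith and Zhao \cite{LSZ} recently obtained square-root bounds from entropy factorization. Their hypotheses are different, and they do not claim to recover the theorem of \cite{LLS}. Our supplementary Proposition \ref{PropGap} is a variance analogue of their Corollary 3.1. It applies a Poincar\'e inequality to $\sqrt{\nu/\mu}$, which is a standard device; see e.g.\ \cite{GLWY}. Example \ref{ExParity} borrows a well-known feature of the toric code \cite{Kit}: local moves create parity defects only in pairs.

\subsection{Paper Guide}

Section \ref{SecNotation} fixes notation. Section \ref{SecIntuition} treats product measures and draws Lemma \ref{LemFour} from them. Section \ref{SecMain} proves the main result, Theorem \ref{ThmMain}. That lemma and that theorem make up the whole proof. Section \ref{SecApp} and the appendix are needed only to see when the correction can be dropped and when it cannot.

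\section{Notation}\label{SecNotation}

\subsection{Generic Probability Notation}

For probability measures $\alpha,\beta$ on a finite set, the \emph{affinity} and the Hellinger distance are given by
\[
\rho(\alpha,\beta)=\sum_x\sqrt{\alpha(x)\beta(x)},\qquad
d_H^2(\alpha,\beta)=\bigl\|\sqrt{\alpha}-\sqrt{\beta}\bigr\|_2^2=2-2\rho(\alpha,\beta).
\]
These formulas show that $d_H$ is a metric, that $0\leq\rho\leq1$, and that $\rho$ is concave in each argument. They also give
\begin{equation}\label{EqMult}
\rho(\alpha\otimes\alpha',\beta\otimes\beta')=\rho(\alpha,\beta)\,\rho(\alpha',\beta').
\end{equation}

In the examples only, we use two more standard facts. The total variation distance satisfies $\frac12d_H^2\leq d_{TV}\leq d_H$, and neither distance increases when the same map is applied to both measures. We write $u\lesssim v$ for $u=O(v)$.

\subsection{Notation for Gibbs Samplers and Graphical Models}

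Let $(V,E)$ be a finite graph, and let $\mu,\nu$ be Gibbs measures on $\Omega=[q]^V$ with real-valued factors. In particular, both are strictly positive. For $A\subset V$, write $\mu|_A$ for the marginal on $A$, and abbreviate
\[
\rho(A)=\rho(\mu|_A,\nu|_A),\qquad \rho(\emptyset)=1.
\]

Let $S_1,\ldots,S_\Gamma$ partition $V$. Put $U_0=\emptyset$ and $U_j=S_1\cup\cdots\cup S_j$, and fix parent sets $\Pi_j\subset U_{j-1}$. The measures have a \emph{common factorization structure} if, under each of them and for each $j$,
\begin{equation}\label{EqFactor}
\sigma|_{S_j}\text{ and }\sigma|_{U_{j-1}\setminus\Pi_j}\text{ are independent given }\sigma|_{\Pi_j}.
\end{equation}
Equivalently, each measure is the product over $j$ of its conditional laws on $S_j$ given $\Pi_j$.

Set $A_j=S_j\cup\Pi_j$, and let $B_r(A_j)$ consist of the vertices at distance less than $r$ from $A_j$. We write $\mu_{j,r}^{\sigma}$ for the law on $A_j$ of a sample from $\mu$ conditioned to agree with $\sigma$ outside $B_r(A_j)$, and define $\nu_{j,r}^{\sigma}$ in the same way.

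The Gibbs sampler $Q$ resamples a uniformly chosen spin from its conditional law under $\mu$. A \emph{perturbed Gibbs sampler} $K$ is an ergodic chain on a possibly augmented space $\Omega\times\mathbb{A}$ that changes at most one spin per step. Its stationary law has marginal $\nu$ on $\Omega$, and $\nu$ is required to share the factorization of $\mu$. Given a metric $d$ on probability measures, the one-step error is
\[
\epsilon=\sup_{(\sigma,a)\in\Omega\times\mathbb{A}}d\bigl(Q(\sigma,\cdot),K((\sigma,a),\cdot)|_\Omega\bigr).
\]

\section{Intuition and Simple Examples}\label{SecIntuition}

Independent spins already show where the square root comes from. The following is a borderline case of Example 3.3 of \cite{LLS}.

\begin{example}\label{ExProduct}
Take $V=[\Gamma]$ with $\Gamma\geq2$ and no edges, $S_j=\{j\}$, $\Pi_j=\emptyset$ and $d=d_H$. Let $\alpha$ be uniform on $\{0,1\}$ and choose $\beta$ with $d_H(\alpha,\beta)=\Gamma^{-1/2}$. Let $Q,K$ be the Gibbs samplers for $\mu=\alpha^{\otimes\Gamma}$ and $\nu=\beta^{\otimes\Gamma}$. Then:
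\begin{enumerate}
\item $\mu_{j,r}^\sigma=\alpha$ and $\nu_{j,r}^\sigma=\beta$ for all $j,r,\sigma$.
\item $\epsilon=\Gamma^{-1/2}$. A step of either chain is the same function of a uniform site and a draw from $\alpha$ or $\beta$, which gives the upper bound. Equality holds at $\sigma\equiv0$.
\item $\rho(\mu,\nu)=(1-\frac{1}{2\Gamma})^\Gamma\to e^{-1/2}$, so $d_H(\mu,\nu)$ does not tend to zero.
\end{enumerate}
\end{example}

For a product of two factors with affinities $a$ and $b$, squared Hellinger distances are subadditive because $1-ab\leq(1-a)+(1-b)$. This is just $(1-a)(1-b)\geq0$. The same line handles conditional independence, provided that we sum over the conditioning with the weights $\sqrt{\mu\nu}$.

\begin{lemma}\label{LemFour}
Let $X,Y,Z\subset V$ be disjoint. Suppose that, under both $\mu$ and $\nu$, the spins on $X$ and on $Z$ are independent given those on $Y$. Then
\[
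\rho(X\cup Y)-\rho(X\cup Y\cup Z)\leq\rho(Y)-\rho(Y\cup Z).
\]
\end{lemma}

\begin{proof}
For $y\in[q]^Y$, put $w_y=\sqrt{\mu|_Y(y)\,\nu|_Y(y)}$. Let $a_y$ be the affinity of the two conditional laws on $X$ given $y$, and let $b_y$ be the same for $Z$. By \eqref{EqMult}, the conditional laws on $X\cup Z$ have affinity $a_yb_y$. The four terms in the statement are therefore, in order, $\sum w_ya_y$, $\sum w_ya_yb_y$, $\sum w_y$ and $\sum w_yb_y$. The right side minus the left side equals
\[
\sum_y w_y(1-a_y)(1-b_y)\geq0.\qedhere
\]
\end{proof}

\section{General Results}\label{SecMain}

Let $\mu,\nu,Q,K$ be as in Section \ref{SecNotation}, with the common factorization \eqref{EqFactor}. We restate the four assumptions of \cite{LLS}, keeping their names and numbers. The constants $m,C_1,\ldots,C_4$ are positive and $f:\mathbb{R}_+\to\mathbb{R}_+$ is strictly increasing. Along a sequence of models, none of these may depend on $\Gamma$.

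\begin{assumption}[Decay of Correlations]\label{A1}
For all $j,\sigma,\eta$ and $r>0$,
\[
d_H(\mu_{j,r}^\sigma,\mu_{j,r}^\eta)\leq C_1e^{-mr}.
\]
\end{assumption}

\begin{assumption}[Relationship to Hellinger]\label{A2}
$d_H\leq C_2\,d$.
\end{assumption}

\begin{assumption}[Propagation of Perturbations]\label{A3}
For all $j,\sigma$ and $r>0$,
\[
d(\mu_{j,r}^\sigma,\nu_{j,r}^\sigma)\leq C_3f(r)\,\epsilon.
\]
\end{assumption}

\begin{assumption}[Small Perturbations]\label{A4}
$\epsilon\,\sqrt{\Gamma}\,f(\log\Gamma)\leq C_4$.
\end{assumption}

The original statement says that these four assumptions force $d_H(\mu,\nu)\to0$ as $\Gamma\to\infty$. Two comments explain why it must be adjusted.

\begin{enumerate}
\item Example \ref{ExProduct} satisfies all four, with $f(r)=2-e^{-r}$, $m=C_1=C_2=C_3=1$ and $C_4=2$. The conclusion fails there.
\item The proof in \cite{LLS} takes $r=M\log\Gamma$ with $M$ small, in order to make $f(M\log\Gamma)/f(\log\Gamma)$ small. However, the term $C_1e^{-mr}$ is $o(\Gamma^{-1/2})$ only when $M>1/(2m)$. For a polynomial $f$ of degree $k$ the ratio tends to $M^k$, so it cannot then be made arbitrarily small.
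\end{enumerate}

Here is the corrected theorem.

\begin{theorem}\label{ThmMain}
Under Assumptions \ref{A1}--\ref{A3}, for every $r>0$,
\begin{equation}\label{EqMain}
d_H(\mu,\nu)\leq\sqrt{\Gamma}\,\bigl(C_1e^{-mr}+C_2C_3f(r)\,\epsilon\bigr).
\end{equation}
In particular, $\lim_{\Gamma\to\infty}d_H(\mu^{(\Gamma)},\nu^{(\Gamma)})=0$ along any sequence of models for which
\begin{equation}\label{EqSmall}
\epsilon\,\sqrt{\Gamma}\,f(M\log\Gamma)\to0\quad\text{for some }M>\frac{1}{2m}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta=C_1e^{-mr}+C_2C_3f(r)\epsilon$. For all $j,\sigma,\eta$, the assumptions give
\[
d_H(\mu_{j,r}^\sigma,\nu_{j,r}^\eta)\leq d_H(\mu_{j,r}^\sigma,\mu_{j,r}^\eta)+d_H(\mu_{j,r}^\eta,\nu_{j,r}^\eta)\leq\delta,
\]
that is, $\rho(\mu_{j,r}^\sigma,\nu_{j,r}^\eta)\geq1-\delta^2/2$. Averaging the first argument over $\sigma\sim\mu$ and the second over $\eta\sim\nu$ produces $\mu|_{A_j}$ and $\nu|_{A_j}$. Hence $\rho(A_j)\geq1-\delta^2/2$, by concavity in each argument.

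Lemma \ref{LemFour}, with $X=U_{j-1}\setminus\Pi_j$, $Y=\Pi_j$ and $Z=S_j$, now gives
\begin{equation}\label{EqStep}
\rho(U_{j-1})-\rho(U_j)\leq\rho(\Pi_j)-\rho(A_j)\leq\delta^2/2.
\end{equation}
Summing over $j$ yields $1-\rho(V)\leq\Gamma\delta^2/2$, which is \eqref{EqMain}. For the limit, take $r=M\log\Gamma$.
\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem \ref{ThmMain} places no new restriction on the graph, the blocks, the metric, the chain $K$ or the function $f$.
\begin{enumerate}
\item Under Assumption \ref{A4} as printed, \eqref{EqMain} gives, for every $M>0$,
\[
d_H(\mu,\nu)\leq C_1\Gamma^{1/2-mM}+C_2C_3C_4\frac{f(M\log\Gamma)}{f(\log\Gamma)}.
\]
The right side is exactly the quantity that the proof in \cite{LLS} needs to make small. Thus we cover every case in which that proof goes through.
\item Suppose that $m>1/2$, or that $f(2t)\lesssim f(t)$ for $t\geq1$, as holds for polynomials. Then \eqref{EqSmall} follows from $\epsilon\sqrt{\Gamma}f(\log\Gamma)\to0$, which is Assumption \ref{A4} with $o(1)$ in place of $C_4$. For $f$ of degree $k$, errors of size $\Gamma^{-1/2}(\log\Gamma)^{-k-1}$ are allowed. This confirms the consequence drawn in Remark 4.1 of \cite{LLS}.
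\end{enumerate}
\end{remark}

\begin{remark}[A sharper form of subadditivity]
Summing only the first inequality in \eqref{EqStep} gives
\[
d_H^2(\mu,\nu)\leq\sum_{j=1}^{\Gamma}\Bigl(d_H^2(\mu|_{A_j},\nu|_{A_j})-d_H^2(\mu|_{\Pi_j},\nu|_{\Pi_j})\Bigr).
\]
The theorem of \cite{DP} is this bound without the subtracted terms.
\end{remark}

\section{Application to the Original Statement}\label{SecApp}

One might hope that Assumption \ref{A4} suffices as printed once $f$ is unbounded. We show that it does when $Q$ relaxes quickly, as in the application in \cite{LLS}, and that it does not in general.

Let $\tau$ be the inverse spectral gap of $Q$. It is the least constant such that, for all $g:\Omega\to\mathbb{R}$,
\begin{equation}\label{EqPoincare}
\Var_\mu(g)\leq\frac{\tau}{|V|}\sum_{x\in V}\mathcal{E}_{\{x\}}(g),
\qquad\text{where }\mathcal{E}_A(g)=\mathbb{E}_\mu\bigl[\Var_\mu(g\mid\sigma|_{A^c})\bigr].
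\end{equation}
The next bound uses neither the factorization nor the decay of correlations.

\begin{proposition}\label{PropGap}
Under Assumptions \ref{A2} and \ref{A3},
\[
d_H(\mu,\nu)\leq C_2C_3f(1)\sqrt{2\tau}\;\epsilon.
\]
Hence Assumption \ref{A4} implies $d_H(\mu,\nu)\to0$ whenever $\tau=o(\Gamma f(\log\Gamma)^2)$.
\end{proposition}

\begin{proof}
Take $g=\sqrt{\nu/\mu}$, and note that $\frac12d_H^2\leq1-\rho^2\leq d_H^2$. We have $\Var_\mu(g)=1-\rho(\mu,\nu)^2$. Since $B_1(A_j)=A_j$, the same calculation conditional on the spins outside $A_j$ gives
\[
\mathcal{E}_{A_j}(g)=\sum_\sigma\nu(\sigma)\bigl(1-\rho(\mu_{j,1}^\sigma,\nu_{j,1}^\sigma)^2\bigr)\leq\bigl(C_2C_3f(1)\epsilon\bigr)^2.
\]
Each $x$ lies in some $A_j$, and then $\mathcal{E}_{\{x\}}(g)\leq\mathcal{E}_{A_j}(g)$ by the law of total variance. Now apply \eqref{EqPoincare}.
\end{proof}

\subsection{Worked Example: A Tree-Based Ising Model}

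\begin{example}
The posterior in Section 5.1 of \cite{LLS} is an Ising model with external fields on a binary tree. There $\Gamma=|V|$, and the inverse temperature satisfies $\beta<(\log2)/6$. Flipping one neighbor changes a single-site conditional law by at most $\tanh\beta$ in total variation, and each vertex has at most three neighbors.

Update the same site in two copies of $Q$, coupling the new spins optimally. This contracts the expected Hamming distance by the factor $1-(1-3\tanh\beta)/\Gamma$. A coupling that contracts a metric by a factor $1-\gamma$ from every pair of states forces a spectral gap of at least $\gamma$ \cite[Theorem 13.1]{LP}. Hence $\tau\leq2\Gamma$, and under Assumptions \ref{A2}--\ref{A4} Proposition \ref{PropGap} gives
\[
d_H(\mu,\nu)\leq\frac{2C_2C_3C_4f(1)}{f(\log\Gamma)}.
\]
So the original statement holds for this model whenever $f$ is unbounded.
\end{example}

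\subsection{Worked Example: A Parity Model}

\begin{example}\label{ExParity}
Take $d=d_H$. Fix any $C_4>0$ and any strictly increasing $f\geq1$ with $f(r)=o(e^{r/4})$. For a large integer $\ell$, set
\[
n=\lceil e^{\ell/10}\rceil,\qquad N=2\ell n,\qquad\Gamma=N^4,\qquad\theta=1/\Gamma.
\]
Form a network with $2\ell$ layers of $n$ \emph{nodes}, followed by a final layer holding one node, the \emph{sink}. Two distinct nodes are joined by a \emph{link} if their layers are equal or consecutive. Nodes in the first $\ell$ layers are \emph{soft}, and nodes in the next $\ell$ layers are \emph{hard}. Take $N^3$ disjoint copies, so that there are $\Gamma$ non-sink nodes in all.

The spins live on the links. Thus $V$ is the set of links, two links are adjacent if they share a node, and $\Omega=\{0,1\}^V$. For a non-sink node $v$, let $A_v$ be the set of links at $v$, and let $D_v(\sigma)\in\{0,1\}$ be the parity of $\sum_{x\in A_v}\sigma(x)$. Call $v$ a \emph{defect} if $D_v=1$. Both measures are proportional to $\prod_vw_v^{D_v(\sigma)}$, with weights
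\[
w_v=\begin{cases}
\theta&\text{for soft }v\text{, under }\mu,\\
2\theta&\text{for soft }v\text{, under }\nu,\\
\theta^3&\text{for hard }v\text{, under both.}
\end{cases}
\]
Appendix \ref{AppClaims} proves four facts as $\ell\to\infty$, with constants independent of $\ell$:
\begin{enumerate}
\item The measures have a common factorization with $S_v\cup\Pi_v=A_v$, and $\liminf d_H(\mu,\nu)\geq e^{-1/2}-e^{-1}$.
\item Some lazy Gibbs sampler $K$ for $\nu$ satisfies Assumption \ref{A4} with equality.
\item Assumption \ref{A1} holds with $m=1/40$.
\item Assumption \ref{A3} holds for this $K$ and the given $f$.
\end{enumerate}
The original statement therefore fails for this $f$. In particular, for polynomial $f\geq1$ the condition $\epsilon\sqrt{\Gamma}f(\log\Gamma)\to0$ cannot be relaxed to a bound by any positive constant.
\end{example}

\appendix

\section{Appendix}

\subsection{Short Calculation on Conditional Laws}\label{AppCalc}

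In Example \ref{ExParity}, let $B$ be a connected set of links and let $W$ be its set of non-sink endpoints, so that $|W|\leq N$. Condition on arbitrary spins outside $B$.

The map $\sigma|_B\mapsto(D_u)_{u\in W}$ is affine over $\mathbb{F}_2$, so its nonempty fibers have equal size. Flipping the spins along a path changes the parities at its two ends and nowhere else. The image is therefore all of $\{0,1\}^W$ if $B$ touches a sink. Otherwise it consists of all vectors whose sum has one prescribed parity. In both cases, the conditional law of $(D_u)_{u\in W}$ is proportional to $\prod_uw_u^{D_u}$ on the image.

\begin{lemma}\label{LemCond}
The following hold uniformly in $B$ and in the conditioning.
\begin{enumerate}
\item[(a)] Under either measure, the conditional probability of two or more defects in $W$ is $O(\Gamma^{-3/2})$.
\item[(b)] Unless $B$ touches both a soft node and a sink, the conditional laws of $\mu$ and $\nu$ on $B$ are within $O(\Gamma^{-3/2})$ in total variation.
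\item[(c)] If $B=B_r(A_v)$ with $r>1$, then under either measure the conditional law on $A_v$ is uniform given $D_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $T=\sum_{u\in W}w_u\leq2N\theta=2\Gamma^{-3/4}$. The vectors with $k$ defects have total weight at most $T^k$. If the zero vector is allowed, it has weight $1$. If it is not, then $k$ must be odd, and the vectors with $k=1$ have total weight $T$. Either way, the probability that $k\geq2$ is at most $T^2/(1-T)$.

(b) If $W$ has no soft node, the two laws coincide. Otherwise $B$ touches no sink, and the parity is prescribed. Let $F$ be the event that $W$ has no defect, in the even case, or that it has exactly one defect and this defect is soft, in the odd case. Both laws are uniform given $F$. In the odd case, a single hard defect has probability at most $N\theta^3/\theta\leq\Gamma^{-3/2}$. Together with (a), this shows that both laws give $F$ probability $1-O(\Gamma^{-3/2})$.

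(c) Fix another node $v'$ in the layer of $v$. Every other neighbor $u$ of $v$ forms a triangle with $v$ and $v'$, and its three links lie in $B$. Flipping them changes no parity, so it preserves both conditional laws. Within $A_v$ it flips just $vu$ and $vv'$. Such flips connect any two configurations on $A_v$ with the same parity.
\end{proof}

\subsection{Proofs for Example \ref{ExParity}}\label{AppClaims}

Note that $B_r(A_v)$ consists of the links with an endpoint at network distance less than $r$ from $v$. It is connected, and its endpoints include the whole layer of $v$.

\medskip
\noindent\textbf{Claim 1:} The measures share a factorization and stay apart.

\begin{proof}
Order the nodes layer by layer, with the sinks last. Let $S_v$ be the nonempty set of links from $v$ to later nodes, and let $\Pi_v=A_v\setminus S_v$. The sum of $w_v^{D_v}$ over the spins on $S_v$ is $2^{|S_v|-1}(1+w_v)$, whatever the spins on $\Pi_v$. Each measure is thus a product of conditional laws on $S_v$ given $\Pi_v$. Moreover, the $D_v$ are independent, with $\mathbb{P}(D_v=1)=w_v/(1+w_v)$.

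The probability of having no soft defect is $(1+\theta)^{-\Gamma/2}\to e^{-1/2}$ under $\mu$, and $(1+2\theta)^{-\Gamma/2}\to e^{-1}$ under $\nu$. The lower bound follows from $d_H\geq d_{TV}$.
\end{proof}

\noindent\textbf{Claim 2:} Some lazy Gibbs sampler $K$ for $\nu$ has $\epsilon=C_4/(\sqrt{\Gamma}f(\log\Gamma))$.

\begin{proof}
Call the target value $\epsilon_*$. The conditions on $f$ give $\epsilon_*\to0$ and $\Gamma^{-3/4}=o(\epsilon_*)$. Let $Q'$ be the Gibbs sampler for $\nu$, and put $K_t=(1-t)Q'+tI$.

Lemma \ref{LemCond}(b), applied to single links, shows that the one-step error of $K_0$ is $O(\Gamma^{-3/2})$ in total variation. It is therefore $O(\Gamma^{-3/4})$ in Hellinger distance. The error of $K_1$ is at least $1/2$, since $Q(\sigma,\sigma)\leq1/2$ when $\sigma$ minimizes $\mu$. By continuity, for large $\ell$ the error equals $\epsilon_*$ at some $t\in(0,1)$. This $K_t$ is ergodic, changes at most one spin per step, and has stationary measure $\nu$.
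\end{proof}

\noindent\textbf{Claim 3:} Assumption \ref{A1} holds with $m=1/40$.

\begin{proof}
For $r\leq1$, use $d_H\leq\sqrt2$. For $r>2\ell$, the ball is an entire copy of the network, and the conditioning has no effect.

Let $1<r\leq2\ell$. By the description in Appendix \ref{AppCalc}, the $n$ variables $D_u$ in the layer of $v$ are conditionally exchangeable. Lemma \ref{LemCond}(a) then bounds the conditional probability of $D_v=1$ by $1/n+O(\Gamma^{-3/2})=O(1/n)$. By part (c), any two conditional laws of $\mu$ on $A_v$ are within $O(1/n)$ in total variation. Their Hellinger distance is $O(n^{-1/2})$, and $n^{-1/2}\leq e^{-\ell/20}\leq e^{-r/40}$.
\end{proof}

\noindent\textbf{Claim 4:} Assumption \ref{A3} holds.

\begin{proof}
If $B_r(A_v)$ does not touch both a soft node and a sink, Lemma \ref{LemCond}(b) gives
\[
d_H(\mu_{v,r}^\sigma,\nu_{v,r}^\sigma)\lesssim\Gamma^{-3/4}\lesssim\epsilon\leq f(r)\,\epsilon.
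\]
Suppose that it touches both. These two nodes are at distance at least $\ell+1$ from each other, and each is at distance less than $r+1$ from $v$. Hence $r>(\ell-1)/2$. For large $\ell$ this exceeds $\log\Gamma=0.4\,\ell+O(\log\ell)$.

Because the ball touches a sink, the defects are unconstrained. So $D_v=1$ has conditional probability at most $2\theta$ under either measure. By Lemma \ref{LemCond}(c),
\[
d_H(\mu_{v,r}^\sigma,\nu_{v,r}^\sigma)\leq\frac{2}{\sqrt{\Gamma}}=\frac{2}{C_4}f(\log\Gamma)\,\epsilon\leq\frac{2}{C_4}f(r)\,\epsilon.\qedhere
\]
\end{proof}

\end{document}
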